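\documentclass[11pt,a4paper]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{Betting Against the Jury: A Short Proof of the Jury Theorem for
Confidence-Calibrated Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Karge bounded the success probability of a majority vote among agents who
learn about their own competence and abstain unless they are confident. His
original proof applies the Azuma--Hoeffding inequality to a Doob martingale,
and a later revision uses Hoeffding's inequality. We give a proof of a few
lines that quotes no concentration inequality and needs no martingale, moment
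generating function, Taylor expansion or optimization. It estimates one product
twice: from below by pairing correct votes with wrong ones, and from above by
the inequality of arithmetic and geometric means. The result implies the bounds
of both versions, as well as the bound on \textit{collective hallucination}.
\end{abstract}

\section{Introduction}

When several unreliable sources answer the same question, a natural way to
combine their answers is to count them. \emph{Epistemic social choice} asks how
likely such a count is to reveal the truth.

\paragraph{The Condorcet Jury Theorem.}
The classical answer \cite{Condorcet} concerns independent voters who share one
probability, above $1/2$, of choosing the right one of two alternatives. As
their number grows, the majority is right with probability tending to $1$.
Karge \cite{Karge} treats voters of different competence who first test
themselves on practice tasks, and who vote only if the results make them
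sufficiently confident. His main theorem \cite[Theorem~1]{Karge} is an explicit
lower bound on the success probability of this \emph{epistemic filtering}, for
every number of agents. This paper gives a simpler proof of it.

\subsection{Our Approach: Betting Against the Jury}

Suppose that among $N$ agents the expected lead of the correct alternative is
$mN$, where $0<m<1$. A gambler starts with one unit and visits the agents in
turn, each time staking the fraction $m$ of her fortune on the agent being
wrong. A correct vote multiplies her fortune by $1-m$, a wrong vote multiplies
it by $1+m$, and an abstention leaves it unchanged. On average she ends with at
most $(1-m^2)^N$. Whenever the majority fails, she ends with at least
$(1-m^2)^{N/2}$. The failure probability is therefore at most the quotient of
these two numbers.

\begin{example}
Let $N=5$ and $m=1/2$. A correct vote and a wrong vote together multiply the
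fortune by $3/4$. In a failed election every correct vote can be paired with a
wrong one, there are at most two such pairs, and the remaining agents cost the
gambler nothing. She thus keeps at least $(3/4)^2\ge(3/4)^{5/2}$.
\end{example}

\subsection{Related Work}

\paragraph{Proofs of the Jury Theorem with Abstention.}
The proof in \cite{Karge} reveals the private answers of all agents in all
rounds one at a time, bounds the increments of the resulting Doob martingale,
and applies the Azuma--Hoeffding inequality \cite{Azuma,Hoeffding}. The
simplest earlier proof we know is in Karge's retitled revision
\cite[Eq.~(8)]{KargeRevised}. It observes that the agents' final contributions
are independent and cites Hoeffding's inequality, which bounds the failure
probability by $e^{-Nm^2/2}$. We use the same independence observation. The
revision also computes the exact error exponent by the Chernoff method when the
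contributions are identically distributed \cite[Theorem~2]{KargeRevised}.
Related bounds for majority voting with missing labels appear in crowdsourcing
\cite{LiYu}.

\paragraph{Concentration and Betting.}
The estimate $(1-m^2)^{N/2}$ is not a new inequality: it is a special case of
the relative-entropy bound in \cite[Theorem~1]{Hoeffding}. The use of
arithmetic and geometric means to handle unequal expectations is also
Hoeffding's, and our linear factors are, up to scale, the chords by which he
bounds the exponential function. Mulzer \cite{Mulzer} surveys proofs of such
bounds, including that of Impagliazzo and Kabanets \cite{IK}, which also
estimates a product in two ways and then optimizes a parameter. Bounding a
probability through a gambler's fortune goes back to Ville \cite{Ville}, and
staking a fraction equal to the edge goes back to Kelly \cite{Kelly}.
Waudby-Smith and Ramdas \cite{WSR} develop such fortunes into a general
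alternative to the Chernoff method. A similar two-sided estimate of
multiplicative weights gives the training error bound for boosting \cite{FS}.

\paragraph{Contributions.}
Our contribution is the proof. For a majority vote with abstentions, (1) a
pairing of votes replaces the analytic estimates, and (2) taking the stake
equal to the average margin makes both sides of the comparison powers of the
same number, so that no calculation remains. We also show that the
nonnegativity of the expected margin, which \cite{Karge} uses tacitly and
\cite{KargeRevised} makes explicit, cannot be dropped.

\section{Preliminaries}

We recall the model of \cite{Karge}.

\paragraph{Agents and Tasks.}
There are $N\ge1$ agents and $T\ge1$ binary tasks. Task $t$ has a true answer
$\Omega_t\in\{-1,+1\}$, and agent $i$ gives it a private answer
$X_{i,t}\in\{-1,+1\}$. Each agent has a fixed \emph{competence} $p_i\in[0,1]$.

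\begin{definition}[Private Signal Independence]\label{def:ind}
Conditionally on $(\Omega_1,\dots,\Omega_T)$, the $NT$ private answers are
mutually independent, and $X_{i,t}=\Omega_t$ with probability $p_i$.
\end{definition}

\paragraph{Confidence and Abstention.}
The first $T-1$ tasks serve for calibration. Let $K_i$ be the number of them
that agent $i$ answers correctly. From prior parameters
$\alpha_{i,0},\beta_{i,0}>0$, the agent arrives at the belief
\[
\mathrm{Beta}\big(\alpha_{i,0}+K_i,\ \beta_{i,0}+T-1-K_i\big)
\]
about its competence. Its \emph{confidence} $\mathcal C_{i,T}$ is the mass that
this belief places above a level $p_{\mathrm{critical},i}\in(0,1)$. Given a
threshold $\tau_{\mathrm{abstain},i}\in(0,1)$, put
\[
D_i=\mathbf 1\{\mathcal C_{i,T}>\tau_{\mathrm{abstain},i}\},
\qquad q_i=\E[D_i].
\]
The agent publishes $X_{i,T}$ if $D_i=1$ and abstains otherwise. (In
\cite{Karge}, $D_i$ is written $D_{\mathrm{vote},i}(T)$.) The vote
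\emph{succeeds} if strictly more published answers are correct than wrong. Ties
count as failures.

\section{Probabilistic Modeling of the Final Vote}\label{sec:model}

Let $Y_{i,t}=\Omega_tX_{i,t}$, which is $+1$ for a correct answer and $-1$ for
a wrong one. By Definition~\ref{def:ind}, given any sequence of true answers,
these signs are independent with means $2p_i-1$. Their joint law does not
depend on that sequence. Everything below therefore holds both unconditionally
and conditionally on either value of $\Omega_T$, with the same $q_i$.

\paragraph{Individual Contributions.}
Let $W_i=D_iY_{i,T}$. This is $+1$, $-1$ or $0$ according to whether agent $i$
votes correctly, votes wrongly or abstains. Since $D_i$ is a function of
$Y_{i,1},\dots,Y_{i,T-1}$, it is independent of $Y_{i,T}$, and different $W_i$
depend on disjoint sets of signs. Hence
\begin{equation}\label{eq:W}
W_1,\dots,W_N\text{ are independent}
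\qquad\text{and}\qquad \E[W_i]=(2p_i-1)q_i .
\end{equation}

\paragraph{Expected Margin.}
The vote succeeds exactly when $S=\sum_iW_i$ is positive. We write
\[
\mu=\E[S]=\sum_{i=1}^N(2p_i-1)q_i,\qquad m=\frac{\mu}{N}\in[-1,1].
\]

\section{Derivation of the Accuracy Guarantees}

The last expression in \eqref{eq:main} is the bound of
\cite[Theorem~1]{Karge}. The hypothesis $\mu\ge0$ is not printed in that
statement, but its proof takes $\mu$ as the positive deviation in the
Azuma--Hoeffding inequality. Without the hypothesis the statement is false
(Example~\ref{ex:sign}).

\begin{theorem}\label{thm:main}
Assume private signal independence, with arbitrary competences, priors and
thresholds. If $\mu\ge0$, then
\begin{equation}\label{eq:main}
\Prob(S>0)\ \ge\ 1-(1-m^2)^{N/2}\ \ge\
1-\exp\!\left(-\frac{\big(\sum_{i=1}^N(2p_i-1)q_i\big)^2}
{2\sum_{i=1}^N\big((T-1)(2p_i-1)^2+4\big)}\right).
\end{equation}
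\end{theorem}

\begin{proof}
If $m=1$, then every $W_i$ equals $1$ almost surely, and \eqref{eq:main} is
clear. So let $0\le m<1$, and consider the positive random variable
\[
F=\prod_{i=1}^N(1-mW_i).
\]
If the vote fails, with $c$ correct and $w$ wrong votes, then $c\le w$ and
hence $c\le N/2$. On this event,
\[
F=(1-m)^c(1+m)^w\ \ge\ (1-m^2)^c\ \ge\ (1-m^2)^{N/2}.
\]
The $N$ positive numbers $1-m\E[W_i]$ have average $1-m^2$. So independence
\eqref{eq:W} and the inequality of arithmetic and geometric means give
\[
(1-m^2)^{N/2}\,\Prob(S\le0)\ \le\ \E[F]
\ =\ \prod_{i=1}^N\big(1-m\E[W_i]\big)\ \le\ (1-m^2)^N .
\]
Dividing, and using $1-x\le e^{-x}$, we obtain
\begin{equation}\label{eq:fail}
\Prob(S\le0)\ \le\ (1-m^2)^{N/2}\ \le\ e^{-\mu^2/(2N)} .
\end{equation}
This implies \eqref{eq:main}, whose denominator is at least $8N\ge2N$.
\end{proof}

The right-hand side of \eqref{eq:fail} is the improved bound of
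\cite[Eq.~(8)]{KargeRevised}, so that bound has been proved as well.

In \cite{Karge}, a \emph{collective hallucination} is a false positive: the
answer $+1$ wins although the truth is $-1$. The corresponding corollary
follows at once.

\begin{corollary}[Collective Hallucination]
If $\mu\ge0$, then
\[
\Prob\Big(\sum_{i=1}^N D_iX_{i,T}>0\ \Big|\ \Omega_T=-1\Big)\ \le\ (1-m^2)^{N/2},
\]
which is at most the exponential term in \eqref{eq:main}.
\end{corollary}

\begin{proof}
When $\Omega_T=-1$, the sum equals $-S$. Apply Theorem~\ref{thm:main}
conditionally on $\Omega_T=-1$, as Section~\ref{sec:model} allows.
\end{proof}

For completeness we also deduce the asymptotic jury theorem, in the form and by
the monotonicity argument of \cite[Theorem~1]{KargeRevised}. This form assumes
a common gate; Example~\ref{ex:gate} shows why.

\begin{corollary}[Convergence]\label{cor:conv}
Fix $T$, and let all agents share the same fixed prior and thresholds. Let
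$q(p)$ be the probability that an agent of competence $p$ votes. If $q(1/2)>0$
and $\frac1N\sum_ip_i\ge\frac12+\Delta$ for a fixed $\Delta>0$, then
\[
\Prob(S>0)\ \ge\ 1-e^{-2N\Delta^2q(1/2)^2}\ \longrightarrow\ 1
\qquad(N\to\infty).
\]
\end{corollary}

\begin{proof}
Raising $K_i$ by one multiplies the posterior density by a constant multiple of
the increasing function $x/(1-x)$, so it cannot lower the mass of any upper
tail. Thus $D_i$ is nondecreasing in $K_i$. Since
$K_i\sim\mathrm{Binomial}(T-1,p_i)$ increases stochastically with $p_i$, the
function $q$ is nondecreasing. Consequently $(2p-1)q(p)\ge(2p-1)q(1/2)$ on both
sides of $p=1/2$. Summing gives $\mu\ge2N\Delta\,q(1/2)>0$, and
\eqref{eq:fail} applies.
\end{proof}

\subsection{Comparison with the Earlier Proofs}

The proof in \cite{KargeRevised} and ours share the facts \eqref{eq:W}. From
there, the former leaves the whole tail estimate to Hoeffding's inequality. The
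standard proof of that inequality applies Markov's inequality and independence
to $e^{-\lambda S}$, with $\lambda$ a free parameter. It then (i) bounds each
exponential by a chord, using convexity; (ii) bounds the logarithm of the
resulting expectation by differentiating twice and applying Taylor's theorem;
and (iii) optimizes $\lambda$. The proof in \cite{Karge} needs a conditional
version of these steps, as well as a filtration, a Doob martingale and bounds
on its $NT$ increments.

Our proof keeps Markov's inequality and independence. In place of (i)--(iii) it
uses the identity $(1-m)(1+m)=1-m^2$ and one comparison of means. The factors
of $F$ are linear in the votes, so their expectations are known exactly. The
exponential function enters only at the end, to weaken the result to its
published form.

\section{Summary and Future Work}

The jury theorem for confidence-calibrated agents follows from two estimates of
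the product $\prod_i(1-mW_i)$. The proof of Theorem~\ref{thm:main} uses no
property of the Beta distribution, so it covers every rule by which an agent
decides to vote from its own calibration record. Independence between agents
serves only to establish $\E[F]\le(1-m^2)^N$. It would be interesting to know
which natural models of shared calibration tasks preserve this inequality.

\appendix
\section{Appendix: The Role of the Hypotheses}

In both examples $T=2$, all priors are uniform, and
$p_{\mathrm{critical},i}=1/2$. The confidence is then $3/4$ after a correct
calibration answer and $1/4$ after a wrong one. An agent with threshold $1/5$
always votes, and an agent with threshold $1/2$ votes with probability $p_i$.

\begin{example}[The sign of the margin]\label{ex:sign}
Give every agent competence $0$ and threshold $1/5$. All agents vote wrongly,
so $\mu=-N$ and the success probability is $0$. Yet the last expression in
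\eqref{eq:main} equals $1-e^{-N/10}>0$.
\end{example}

\begin{example}[The common gate]\label{ex:gate}
Give the odd-numbered agents competence $4/5$ and threshold $1/2$, and the
even-numbered agents competence $1/4$ and threshold $1/5$. For every $N$ the
average competence is at least $21/40$. Both gates admit any agent of
competence at least $1/2$ with probability at least $1/2$, so they are
uniformly nondegenerate in the sense of \cite{Karge}. The expected
contributions alternate between $12/25$ and $-1/2$. By the law of large
numbers, $S/N\to-1/100$ in probability, and the success probability tends to
$0$. Hence uniform nondegeneracy cannot replace the common gate in
Corollary~\ref{cor:conv}.
\end{example}

\end{document}
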